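# Identifiability of Langevin potentials from a single projected variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic equation learned along a few collective variables averages out the remaining coordinates. We ask how much of the full system the same data determine. We consider equilibrium overdamped Langevin dynamics in $\mathbb R^d$, with a smooth potential and constant diffusion, recorded at a fixed lag through an unknown observable. Potential and observable are subject to a non-oscillation condition, and the observable may take only two values. Once independent unobserved subsystems are removed, we give a necessary and sufficient condition for two such systems to produce data with the same law. It implies that this law determines $d$. Suppose that the potential is real analytic, does not split into independent parts, and has a critical point with $d$ distinct nonzero Hessian eigenvalues. Then every nonconstant observable in our class determines both the potential and the observable, up to a rigid motion. We prove a corresponding result for rotation-invariant molecules with at least four atoms. The spectral hypothesis cannot be dropped, as an example in $\mathbb R^4$ shows.

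## I. Introduction

A molecule is rarely observed through all of its coordinates. An experiment may record one distance, or only whether a contact is formed, and it does so at a finite sampling rate. The object one would like to learn is nevertheless the potential energy of the whole system.

Boninsegna, Nüske and Clementi [1] extended the sparse identification method of Ref. [2] to stochastic dynamics. They proved that, for long trajectories and vanishing lag, regression on projected data converges to the best approximation of an effective drift and diffusion. These coefficients are averages over the hidden coordinates, and the resulting equation is justified by a separation of timescales. This leaves a basic question open. Is the hidden part of the potential absent from the projected data, or is it only absent from the equation fitted to them?

Several lines of work bear on this question. When the whole state is observed, the transition operator determines a reversible diffusion and, in suitable settings, can be inverted statistically at a fixed lag [3, 4]. With hidden coordinates, exact identifiability results are available for linear and nearly linear equations [5, 6]. Takens' theorem [7] reconstructs a deterministic system from a generic observable. It has been applied to single-molecule time series [8], and a stochastic version for generic observables is proposed in Ref. [9]; see also Ref. [10] on reconstruction from a scalar process. A generic statement, however, does not apply to a specified sparse potential observed through a specified distance or contact. For two-valued signals there is also reason for doubt, since finite Markov chains observed through an aggregation of their states are often far from identifiable [11].

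Here we show that Langevin dynamics in Euclidean space is much more rigid. Within a class of smooth, non-oscillating models with no independent unobserved subsystem, we characterize equality of the observed laws and show that it forces equality of dimensions. For an analytic potential that does not split, distinct nonzero normal-mode frequencies at one critical point are enough for *every* nonconstant observable in the class to determine the potential. The observable need not be known, generic, continuous or slow, and the lag need not be small. These are uniqueness results, and we make no claim about efficient reconstruction.

Section II states the theorems. Section III outlines the argument and derives a consistent sparse estimator. Sections IV and V treat two test systems, one identifiable and one not, and Section VI discusses the scope of the results. The main proofs are in the appendices.

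## II. Theory

### A. Projected Langevin dynamics

*a. Diffusion processes.* Let $U\in C^\infty(\mathbb R^d)$ be normalized by $\int e^{-U}=1$, and let $X$ be the stationary solution of
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$
The temperature is absorbed into $U$, and a constant diffusion tensor into the choice of linear coordinates. Put
$$\psi=e^{-U/2},\qquad V=\tfrac14|\nabla U|^2-\tfrac12\Delta U,\qquad H=-\Delta+V. \tag{2}$$
The operator $H$ is nonnegative and essentially self-adjoint on $C_c^\infty(\mathbb R^d)$. Its kernel is spanned by $\psi$, and the transition operator of $X$ is $\psi^{-1}e^{-tH}\psi$ [12]. In particular, $V$ determines $U$.

*b. Observables.* Call a Borel function $f$ *tame* if, for every $c\in\mathbb R$, there are a ball $B$ and an integer $n$ such that $\{f<c\}\setminus B$ meets every straight line in at most $n$ intervals.

A *model* is a pair $(U,\xi)$, with $U$ as above and $\xi:\mathbb R^d\to\mathbb R^m$, satisfying two conditions:

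1. The components of $\xi$ are tame and continuous almost everywhere (a.e.), and $\xi$ is not a.e. constant.
2. The restriction of any directional derivative of $V$ to an affine subspace is either unbounded or tame.

The tameness and continuity requirements hold automatically if $U$ and $\xi$ are definable in an o-minimal structure, such as $\mathbb R_{\mathrm{an},\exp}$ [13]. This covers smooth potentials built from polynomials, rational functions, Gaussians and hyperbolic tangents. It also covers coordinates, distances, angles and contact indicators as observables.

*c. Equivalent models.* Fix a lag $s>0$. Two models are *equivalent* if their sequences $(\xi(X_{ls}))_{l\ge0}$ have the same law. They are *congruent* if they have the same dimension and some rigid motion $\iota$, possibly a reflection, satisfies $U_2\circ\iota=U_1$ and $\xi_2\circ\iota=\xi_1$ a.e.

A potential *splits* if $U(y,a)=U'(y)+U''(a)$ for some nontrivial orthogonal decomposition $x=(y,a)$. If in addition $\xi$ depends a.e. only on $y$, then $a$ is an independent unobserved subsystem, and deleting it does not change the data. A model is *reduced* if no such deletion is possible. Every model can be reduced in finitely many steps. If $U$ does not split, every model with potential $U$ is reduced.

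A reduced model is *identifiable* if every reduced model equivalent to it, in any dimension and with any observable, is congruent to it.

### B. Identifiability results

Let $Z$ denote the stationary Ornstein–Uhlenbeck process $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$.

**Theorem 1.** *For reduced models $(U_i,\xi_i)$ on $\mathbb R^{d_i}$, $i=1,2$, the following statements are equivalent.*

*(a) The models are equivalent.*

*(b) $d_1=d_2$, and there are points $o_1,o_2$ such that the two processes*
$$\big(|Z_t|,\;V_i(o_i+Z_t),\;\xi_i(o_i+Z_t)\big)_{t\ge0}$$
*have the same finite-dimensional distributions.*

*In this case the same is true of the two processes $\big(|X^i_t-o_i|,V_i(X^i_t),\xi_i(X^i_t)\big)_{t\ge0}$.*

Thus the data determine the dimension of every reduced model. Condition (b) involves neither the lag nor the nonlinear dynamics. It compares explicit functions of one Gaussian process.

**Theorem 2.** *Let $(U,\xi)$ be a reduced model on $\mathbb R^d$ with $U$ real analytic. If the Hessian of $U$ has $d$ distinct nonzero eigenvalues at some critical point, then the model is identifiable.*

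When $U$ does not split, the hypotheses concern the potential alone. They then give identifiability for all observables satisfying condition 1 at once.

### C. Molecular potentials

A free molecule always has zero modes, so it needs a separate statement. After removing translations from a molecule of $n+1$ atoms, and scaling by the friction coefficients, we may write configurations as $3\times n$ matrices $x$. A rotation $R$ acts by $x\mapsto Rx$.

**Theorem 3.** *Let $n\ge3$, and let $(U,\xi)$ be a reduced model on $\mathbb R^{3\times n}$. Suppose that $U$ and $\xi$ are $SO(3)$-invariant and that $U$ is real analytic. If the Hessian of $U$ has $3n-3$ distinct nonzero eigenvalues at some critical point, then the model is identifiable.*

The number $3n-3$ is the usual count of vibrational modes. The competing model is not assumed to be rotation-invariant or to consist of particles.

## III. Methods

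### A. Outline of the argument

Equality of the observed laws produces an operator that intertwines the two Hamiltonians and the two observables. We study all the functions that this operator intertwines. The distance to any of their common level sets is again such a function. This step comes from Belishev's boundary control method [14] and rests on Tataru's unique continuation theorem [15]. A high-velocity limit, in the spirit of Ref. [16], shows that the level sets are also preserved by displacement along gradients.

The soul construction of Cheeger and Gromoll [17], which Boltner applied to equidistant foliations [18], then yields a distinguished affine subspace. Dilations about this subspace separate $-\Delta$ from $V$, and tameness shows that the directions along it form an independent subsystem. For reduced models the subspace is therefore a point. The operator then intertwines two harmonic oscillators, whose ground state energies give the dimension.

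For Theorems 2 and 3 we show that $U$ is locally constant along any level sets that remain. We adapt the focal point argument for equidistant foliations [18–20] and ideas from the Laplacian algebras of Mendes and Radeschi [19, 21]. The comparison of mean curvatures in Appendix D is related to Ref. [22]. All the geometric facts we need are proved below.

### B. Sparse estimation

Suppose that $\xi$ is known and that $U_c=\sum_{k=1}^Kc_kf_k+\text{const}$, for a smooth dictionary $f_1,\dots,f_K$. Let $c$ range over a compact set $\Lambda$. Assume that each $(U_c,\xi)$ is a model and that $\sup_{c\in\Lambda}\exp(-\sum_kc_kf_k)$ is integrable.

Choose functions $\varphi_j$ of at most $j$ consecutive observations, bounded by one, whose expectations $m_j(c)$ determine the law of the data. Complex exponentials with rational frequencies will do. Given $N$ observations, let $\hat m_j$ be the corresponding time averages, and let $\hat c$ minimize over $\Lambda$ the function
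$$\delta_N(c)+N^{-1/4}\|c\|_0,\qquad \delta_N(c)=\sum_{j\le N/2}2^{-j}|\hat m_j-m_j(c)|.$$

**Corollary.** *Suppose that the true model, with coefficients $c^*\in\Lambda$, has a spectral gap and satisfies the hypotheses of Theorem 2 or 3. Let $\Lambda^*$ be the set of $c\in\Lambda$ that give a congruent model and have $\|c\|_0\le\|c^*\|_0$. Then $\operatorname{dist}(\hat c,\Lambda^*)\to0$ in probability. If $\Lambda^*=\{c^*\}$, the support of $\hat c$ equals that of $c^*$ with probability tending to one.*

*Proof.* The operators $H_c$ depend continuously on $c$ on their common core $C_c^\infty$, so $e^{-sH_c}$ is strongly continuous in $c$. Also $\psi_c$ is continuous in $L^2$. By Eq. (A2) below, each $m_j$ is continuous.

The spectral gap gives $\mathbb E|\hat m_j-m_j(c^*)|\le C\sqrt{j/N}$. Hence $\delta_N(c^*)<N^{-1/4}$ with probability tending to one. On this event, $\|\hat c\|_0\le\|c^*\|_0$ and $\delta_N(\hat c)\le(K+1)N^{-1/4}$. By compactness, $\hat c$ approaches the set of parameters with at most $\|c^*\|_0$ nonzero entries that give an equivalent model.

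By Theorem 1, reducing such a model cannot lower its dimension. It is therefore reduced, and hence congruent to the true model. Finally, a vector close enough to $c^*$ and with no more nonzero entries has the same support. ∎

## IV. A double well coupled to a hidden chain

Consider
$$U(x)=(x_1^2-1)^2+\sum_{j=1}^{d-1}\Big[\tfrac12k_j(x_{j+1}-x_j)^2+l_j(x_{j+1}-x_j)^4\Big]+\text{const},$$
with $k_j>0$ and $l_j\ge0$. We record only which well is occupied, so that $\xi=\mathbf 1_{\{x_1>0\}}$.

The Hessian $B$ at the minimum $(1,\dots,1)$ is positive definite and tridiagonal, with negative off-diagonal entries. Its eigenvalues are therefore distinct, and $e_1$ is a cyclic vector for it.

If $U$ split, the associated orthogonal projection would commute with every Hessian of $U$. It would thus commute with $B$ and with $B-\nabla^2U(0)=12e_1e_1^T$, and cyclicity would force it to be trivial. So Theorem 2 applies.

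Within this family even the rigid motion is fixed. A congruence preserves the two minima and the half-space $\{x_1>0\}$, so it is linear and fixes $e_1$. It also conjugates the two tridiagonal matrices, and Gram–Schmidt applied to $e_1,Be_1,\dots$ shows that it is the identity. The law of the binary record, at any lag, thus determines the length of the chain and every $k_j$ and $l_j$.

## V. Two potentials with the same projected dynamics

**Theorem 4.** *There are real analytic potentials $U_+$ and $U_-$ on $\mathbb R^4$, neither of which splits, such that $(U_+,|x|^2)$ and $(U_-,|x|^2)$ are equivalent models, but no rigid motion carries $U_+$ to $U_-$.*

The construction is a transplantation of the kind used for mixed Dirichlet–Neumann problems [23].

*Proof.* Let $\cos\theta=x_1/|x|$ and
$$h(x)=|x|^4\cos4\theta=8x_1^4-8x_1^2|x|^2+|x|^4.$$
The functions $Y_k=\sin k\theta/\sin\theta$, $k\ge1$, are mutually orthogonal spherical harmonics on $S^3$. With $Y_{-k}=-Y_k$, they satisfy
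$$2\cos4\theta\;Y_k=Y_{k+4}+Y_{k-4}.$$
For odd $k$ put $\epsilon_k=\sqrt2\cos(k\pi/4)\in\{\pm1\}$. Then $\epsilon_1=1$, $\epsilon_{-k}=\epsilon_k$ and $\epsilon_{k\pm4}=-\epsilon_k$.

Let $T$ act on the angular variable by $TY_k=\epsilon_kY_k$ for odd $k$, and by zero on the orthogonal complement of these functions. Then $T$ is self-adjoint and fixes radial functions. It commutes with $\Delta$ and with multiplication by radial functions, and it anticommutes with $h$.

By Lemma 1 below, $T$ intertwines the operators $-\Delta+|x|^6\pm h$. Apply Lemma 2 with a Gaussian as $u_1=u_2$. The two operators have the same lowest eigenvalue $e$, and $T$ exchanges their positive normalized ground states $\psi_\pm$.

Set $U_\pm=-2\log\psi_\pm$. These potentials are analytic by elliptic regularity, and $V_\pm=|x|^6\pm h-e$ are polynomials. They therefore define models, which are equivalent by Lemma 3.

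Neither potential splits, because the leading term $|x|^6$ of $V_\pm$ does not. A rigid motion relating $U_+$ and $U_-$ would relate $V_+$ and $V_-$. The terms of degree five force it to fix the origin, so it would carry $h$ to $-h$. This is impossible, since on the unit sphere $h$ has isolated maxima and $-h$ has none. ∎

## VI. Discussion

Under the hypotheses of Theorem 2 or 3, projection loses no information about the potential beyond the choice of a Cartesian frame. What an effective Itô equation omits is still present in the correlations among many observation times, even when each observation is one bit. In principle, a sparse dictionary can therefore be fitted on the full configuration space from projected data alone.

We have not proved stability estimates or convergence rates, and weakly coupled coordinates may require very long trajectories. The estimator of Section III requires a nonconvex minimization. The proofs use reversibility and constant diffusion, and they exclude singular potentials such as an unregularized Lennard-Jones interaction. Tameness enters only through Lemma 7, and we do not know whether it can be removed.

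## Appendix A: Details

Let $T:L^2(\mathbb R^{d_1})\to L^2(\mathbb R^{d_2})$ be bounded. We say that $T$ *intertwines* self-adjoint operators $A_1,A_2$ if $T\varphi(A_1)=\varphi(A_2)T$ for all bounded Borel $\varphi$. Two formally symmetric differential operators are *matched* if
$$\langle TA_1u_1,u_2\rangle=\langle Tu_1,A_2u_2\rangle\qquad\text{for all }u_i\in C_c^\infty(\mathbb R^{d_i}). \tag{A1}$$
Matching is preserved by real linear combinations and by locally uniform limits of coefficients. Real functions are regarded as multiplication operators.

**Lemma 1.** *Intertwined operators whose domains contain $C_c^\infty$ are matched. Matched operators that are essentially self-adjoint on $C_c^\infty$ are intertwined.*

*Proof.* The first statement is immediate. For the second, Eq. (A1) gives $TA_1\subset A_2^*T$. Hence $T\bar A_1\subset\bar A_2T$, so $T$ intertwines the resolvents. ∎

**Lemma 2.** *Let $T$ intertwine $A_1$ and $A_2$. Suppose that the bottom of the spectrum of each $A_i$ is a simple eigenvalue, with positive normalized eigenfunction $\chi_i$. If $Tu_1=u_2$ and $T^*u_2=u_1$ for some positive $u_i\in L^2$, then the two eigenvalues agree, $T\chi_1=\chi_2$, and $T^*\chi_2=\chi_1$.*

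*Proof.* We have $\langle u_1,\varphi(A_1)u_1\rangle=\langle u_2,\varphi(A_2)u_2\rangle$, so the spectral measures of $u_1$ and $u_2$ agree. The lowest point of their support is the lowest eigenvalue, and it has mass $\langle u_i,\chi_i\rangle^2>0$. Now apply $T$ and $T^*$ to the projections of $u_1$ and $u_2$ onto the lowest eigenspaces. ∎

**Lemma 3.** *Consider two processes of the form (1), with Borel observables $\xi_i$. If the sampled sequences have the same law, there is a bounded $T$ that intertwines $H_1,H_2$ and the components of $\xi_1,\xi_2$, with $T\psi_1=\psi_2$ and $T^*\psi_2=\psi_1$. Conversely, such a $T$ implies equality of the finite-dimensional distributions of $\xi_i(X^i_t)$ at all times.*

*Proof.* For bounded Borel $\varphi_l$, consider the word
$$w_i=\varphi_0(\xi_i)e^{-sH_i}\varphi_1(\xi_i)\cdots e^{-sH_i}\varphi_k(\xi_i).$$
The Markov property gives
$$\langle\psi_i,w_i\psi_i\rangle=\mathbb E\prod_{l=0}^k\varphi_l\big(\xi_i(X^i_{ls})\big). \tag{A2}$$
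Products and adjoints of words are words. So $w_1\psi_1\mapsto w_2\psi_2$ preserves inner products, and it extends to a unitary map between the closed spans $\mathcal K_1,\mathcal K_2$ of these vectors. These subspaces reduce every word.

Extend the map by zero on $\mathcal K_1^\perp$. It intertwines the observables and the operators $e^{-sH_i}$, and hence also $H_i=-s^{-1}\log e^{-sH_i}$. The converse follows from Eq. (A2) with arbitrary time steps. ∎

We also use the following form of **Tataru's theorem** [15, 24]. Let $V$ be smooth, let $O\subset\mathbb R^d$ be open, and let $w$ be a smooth solution of $(\partial_\tau^2-\Delta+V)w=0$ on $(-t,t)\times\mathbb R^d$. If $w=0$ on $(-t,t)\times O$, then $w(0,x)=0$ whenever $\operatorname{dist}(x,O)<t$.

## Appendix B: Proof of Theorem 1

Assume (a), and take the operator $T$ constructed in Lemma 3. We work on the disjoint union $M=M_1\sqcup M_2$, where $M_i=\mathbb R^{d_i}$. Distances, gradients and convex hulls are taken within each component. The distance to a set $S$ is written $d_S$.

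### 1. Shared functions

Call a real function on $M$ *shared* if $T$ intertwines its two restrictions. The sets with shared indicators form a $\sigma$-algebra, and the shared functions are exactly its measurable functions. In particular, they are closed under algebraic operations and pointwise limits. The components of $\xi$ are shared. Since $T\psi_1=\psi_2$ and $T^*\psi_2=\psi_1$, a shared function has the same distribution under $\psi_1^2dx$ and $\psi_2^2dx$.

Let $\mathcal C$ be the algebra of continuous shared functions. Write $x\sim\tilde x$ if $f(x)=f(\tilde x)$ for all $f\in\mathcal C$. The equivalence classes are closed, and we call them *leaves*. A union of leaves is *saturated*.

**Lemma 4.**

*(i) If $O$ is a nonempty open set with shared indicator, then $d_O\in\mathcal C$.*

*(ii) Every leaf meets both components, and $d_S\in\mathcal C$ for every nonempty saturated $S$. A continuous function that is constant on leaves belongs to $\mathcal C$.*

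*(iii) If $x\sim\tilde x$ and $z$ lies in the component of $x$, there is $\tilde z\sim z$ with $|\tilde z-\tilde x|\le|z-x|$.*

*(iv) If $f$ is shared and a.e. continuous, then for all but countably many $c$ the sets $\{f<c\}$ and $\{f>c\}$ agree a.e. with disjoint open saturated sets.*

*Proof.* (i) The set $O$ has positive measure, so it meets both components. Let $\mathcal S_i$ consist of those $u\in L^2(M_i)$ for which $\cos(\tau\sqrt{H_i})u$ vanishes on $O$ whenever $|\tau|<t$.

By finite propagation speed, $\mathcal S_i$ contains every function vanishing on $\{d_O<t\}$. Conversely, let $u\in\mathcal S_i$. Mollifying in $\tau$ gives a smooth solution of the wave equation. Applying Tataru's theorem and removing the mollifier shows that $u=0$ on $\{d_O<t\}$.

Since $T\mathcal S_1\subset\mathcal S_2$ and $T^*\mathcal S_2\subset\mathcal S_1$, the operator $T$ intertwines the projections onto these spaces. Thus $\{d_O<t\}$ has a shared indicator for every $t$.

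(ii) By separability, countably many $f_n\in\mathcal C$ define the relation $\sim$. The leaf $\Phi$ through $p$ is the zero set of
$$F=\sum_n2^{-n}\min(1,|f_n-f_n(p)|)\in\mathcal C.$$
The functions $d_{\{F<1/n\}}$ increase to $d_\Phi$, by compactness of closed balls. The limit is finite on the component of $p$. By equality of distributions it is finite a.e. on the other component, so $\Phi$ meets both. Hence $d_\Phi\in\mathcal C$.

For saturated $S$, the function $d_S$ is a countable infimum of such functions. Closed saturated sets therefore have shared indicators, which proves the last assertion.

(iii) Apply (ii) to the leaf of $z$.

(iv) Choose $c$ so that $\{f=c\}$ is null. Let $O_-$ and $O_+$ be the interiors of $\{f<c\}$ and $\{f>c\}$. Their union has full measure, so their indicators are shared. The required sets are $\{d_{O_+}>0\}$ and $\{d_{O_-}>0\}$, with the convention $d_\emptyset=\infty$. ∎

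### 2. Displacement along gradients

**Lemma 5.** *If $g\in\mathcal C$ has a locally Lipschitz gradient and $x\sim\tilde x$, then $x+\nabla g(x)\sim\tilde x+\nabla g(\tilde x)$.*

*Proof.* On either component put $S_\varepsilon=e^{-i\varepsilon H/2}e^{ig/\varepsilon}$. We claim that, for bounded continuous $f$,
$$S_\varepsilon^*fS_\varepsilon\to f\circ(\mathrm{id}+\nabla g)\quad\text{weakly as }\varepsilon\to0. \tag{B1}$$
For bounded $f\in\mathcal C$, the left side is intertwined by $T$. So the right side belongs to $\mathcal C$, and the lemma follows.

To prove the claim, fix $\varphi\in C_c^\infty$ and let $u_\varepsilon(t)=e^{i\varepsilon t\Delta/2}(e^{ig/\varepsilon}\varphi)$. The initial value has two derivatives in $L^2$. For $k\in\mathbb R^d$, the free evolution gives
$$\int e^{ik\cdot x}|u_\varepsilon(1)|^2dx=\int e^{ik\cdot x+i\varepsilon|k|^2/2}\,e^{i[g(x+\varepsilon k)-g(x)]/\varepsilon}\,\overline{\varphi(x)}\varphi(x+\varepsilon k)\,dx.$$
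This tends to $\int e^{ik\cdot(x+\nabla g)}|\varphi|^2dx$. By Lévy's continuity theorem, the measures $|u_\varepsilon(1)|^2dx$ converge to the image of $|\varphi|^2dx$ under $\mathrm{id}+\nabla g$. In particular, they are tight.

Let $\chi_R$ be a smooth compactly supported cutoff, equal to one on the ball of radius $R$, with $|\nabla\chi_R|\le C/R$. Take $R$ large enough that this ball contains the support of $\varphi$. The quantity $\varepsilon\|\nabla u_\varepsilon(t)\|$ is independent of $t$ and bounded in $\varepsilon$. Duhamel's formula therefore gives
$$\|S_\varepsilon\varphi-\chi_Ru_\varepsilon(1)\|\le\frac\varepsilon2\int_0^1\|(V\chi_R-\Delta\chi_R)u_\varepsilon-2\nabla\chi_R\cdot\nabla u_\varepsilon\|\,dt\le C_R\,\varepsilon+\frac CR.$$
Together with tightness, this yields $\|S_\varepsilon\varphi-u_\varepsilon(1)\|\to0$. Polarization proves Eq. (B1). ∎

### 3. A saturated affine subspace

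**Lemma 6.** *There is a saturated set $A=A_1\sqcup A_2$, with each $A_i$ a nonempty affine subspace, and a leaf $\Phi\subset A$ such that $d_\Phi$ is bounded on $A$.*

*Proof.* *Step 1: the closed convex hull $\widehat\Phi$ of a leaf $\Phi$ is saturated.* We show that $x\notin\widehat\Phi$ if and only if there are $\delta>0$ and points $z_n$ with
$$d_\Phi(z_n)\to\infty,\qquad d_\Phi(z_n)\ge|z_n-x|+\delta. \tag{B2}$$
If $x\notin\widehat\Phi$, move away from $x$ along the ray that starts at its nearest point in $\widehat\Phi$ and passes through $x$. Conversely, if Eq. (B2) holds, a limit $u$ of the directions of $z_n-x$ satisfies $u\cdot(x-p)\ge\delta$ for all $p\in\Phi$ in that component. By Lemma 4(iii), condition (B2) depends only on the leaf of $x$.

*Step 2: $d_\Phi$ is bounded on $\widehat\Phi$.* Suppose that $z_n\in\widehat\Phi$ and $d_\Phi(z_n)\to\infty$. Fix $p\in\Phi$. By Lemma 4(iii) we may replace $z_n$ by equivalent points with $|z_n-p|=d_\Phi(z_n)$. The points at distance one from $p$ on the segments $[p,z_n]$ have a limit point in $\widehat\Phi$. That point satisfies Eq. (B2), a contradiction.

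*Step 3: the relative boundary of a closed convex saturated set $C$ is saturated.* Let $\pi$ be the nearest point map to $C$. The function $-d_C^2$ has the Lipschitz gradient $2(\pi(x)-x)$. By Lemma 5, the map $x\mapsto2\pi(x)-x$ preserves equivalence.

Let $p$ be a relative boundary point and let $\tilde p\sim p$. Choose an outward unit normal $u$ at $p$ that is parallel to the affine hull of $C$. Then $d_C(p+u)=1$ and $d_C(p-u)<1$. By Lemma 4(iii), there is $\tilde u$ with $|\tilde u|\le1$ and $\tilde p+\tilde u\sim p+u$. As $d_C(\tilde p+\tilde u)=1$, the vector $\tilde u$ is an outward unit normal at $\tilde p$.

It follows that $\tilde p-\tilde u\sim p-u$, so $d_C(\tilde p-\tilde u)<1$. This cannot happen at a relative interior point, where all normals are orthogonal to the affine hull.

*Step 4.* Among nonempty closed convex saturated sets, choose one for which the sum of the dimensions of its two components is least. Choose a leaf $\Phi$ in it, and put $A=\widehat\Phi$. Then $A$ has the same minimality property.

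Suppose that the relative boundary $\partial A$ is nonempty. By Step 3, $d_{\partial A}\in\mathcal C$, and this function is concave on each $A_i$. By Step 2 and Lemma 4(iii), all leaves in $A$ meet one compact subset of $A$. So $d_{\partial A}$ attains its maximum on $A$. The set of maximizers is closed, convex, saturated and of smaller dimension, a contradiction. Hence each $A_i$ is affine. ∎

### 4. Dilations

In each component choose orthogonal coordinates $x=(y,a)$ with $A=\{y=0\}$. Then $|y|^2=d_A^2\in\mathcal C$. By Lemma 5, the maps $D_\lambda(y,a)=(\lambda y,a)$ preserve equivalence for all real $\lambda$.

The operators $e^{-it|y|^2}He^{it|y|^2}$ are matched for every $t$, and they are polynomial in $t$. Their linear coefficients are therefore matched. On each component this coefficient is $-2i(y\cdot\nabla_y+\nabla_y\cdot y)$, which is essentially self-adjoint and generates the unitary dilations in $y$. By Lemma 1, $T$ intertwines these dilations.

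Conjugating $H$ by a dilation shows that
$$-\lambda^{-2}\Delta_y-\Delta_a+V(\lambda y,a)$$
is matched for every $\lambda>0$. Multiplying by $\lambda^2$ and letting $\lambda\to0$ shows that $\Delta_y$ is matched. Removing this term and differentiating at $\lambda=1$, we conclude that
$$\Delta_y\text{ is matched},\qquad y\cdot\nabla_yV\in\mathcal C. \tag{B3}$$

### 5. The directions along $A$

**Lemma 7.** *Let $f$ be shared and a.e. continuous, and suppose that $a\mapsto f(y,a)$ is tame for every $y$. Then $f$ agrees a.e. with a function of $y$.*

*Proof.* We first refine Lemma 4(iii). Let $x\sim\tilde x$ and let $b$ be parallel to $A$. Choose $z_\lambda\sim D_\lambda x+b$ within distance $|b|$ of $D_\lambda\tilde x$. Then $D_{1/\lambda}z_\lambda\sim x+b$. Letting $\lambda\to\infty$ along a subsequence, we find $\tilde b$ parallel to $A$ with
$$|\tilde b|\le|b|,\qquad \tilde x+\tilde b\sim x+b. \tag{B4}$$

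Let $P_-$ and $P_+$ be the saturated sets given by Lemma 4(iv) at a level $c$ with $\{f=c\}$ null. It suffices to show that no slice $\{y=\text{const}\}$ meets both. Suppose instead that $x\in P_-$ and $x+b\in P_+$, with $b$ parallel to $A$. Choose $\varepsilon>0$ so that the $\varepsilon$-balls about these points lie in $P_-$ and $P_+$. We work in the component of $x$.

For each $\tilde x=(\tilde y,\tilde a)\sim x$, choose $\tilde b$ as in Eq. (B4). By Lemma 4(iii), the $\varepsilon$-balls about $\tilde x$ and $\tilde x+\tilde b$ also lie in $P_-$ and $P_+$.

The distance to the leaf of $x$ is constant on $\Phi$, so it is bounded on $A$. Every point of $A$ is thus within a fixed distance of some $\tilde a$, and the $\varepsilon/4$-balls about the points $\tilde a$ cover a set of positive lower density in $A$.

The pairs $(\tilde y,\tilde b)$ range over a bounded set, since $|\tilde y|$ is constant. Cover that set by finitely many products of $\varepsilon/4$-balls. For one such product we obtain a ball $B$ of values of $y$, a vector $b_*$, and a set $E\subset A$ of positive upper density, such that
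$$B\times E\subset P_-,\qquad B\times(E+b_*)\subset P_+.$$
In particular $b_*\neq0$. By Fubini's theorem, some $y\in B$ satisfies $f(y,a)<c<f(y,a+b_*)$ for almost every $a\in E$.

By tameness, the set of $a$ satisfying these inequalities meets each line parallel to $b_*$ in a set of uniformly bounded length. It therefore has density zero, a contradiction. ∎

### 6. Conclusion

Every function in $\mathcal C$ is bounded on each slice. Indeed, a slice lies within bounded distance of $\Phi$, so its points are equivalent to points of one ball.

On a slice, $y\cdot\nabla_yV$ is thus a bounded directional derivative of $V$, and it is tame by condition 2. Lemma 7 shows that $y\cdot\nabla_yV$ and $\xi$ depend only on $y$. Integrating along rays in $y$ gives $V(y,a)=V'(y)+V''(a)$.

The functions $\psi(y,a)\psi(y',a')$ and $\psi(y,a')\psi(y',a)$ are now positive normalized elements of the kernel of the same operator, namely the Hamiltonian of two independent copies of the system. They must be equal. Hence $\psi$ is a product of a function of $y$ and a function of $a$. Since the models are reduced, each $A_i$ is a single point $o_i$, which we take as the origin.

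By Eq. (B3), $\Delta$ is matched. Hence so are $V=H+\Delta$ and $H^0=-\Delta+|x|^2/4$, and by Lemma 1 they are intertwined. The lowest eigenvalue of $H^0$ on $M_i$ is $d_i/2$, with Gaussian eigenfunction $\gamma_i\propto e^{-|x|^2/4}$. Lemma 2, with $u_i=\psi_i$, gives
$$d_1=d_2=:d,\qquad T\gamma_1=\gamma_2,\qquad T^*\gamma_2=\gamma_1.$$
The Hamiltonian of $Z$ is $H^0-d/2$. The converse part of Lemma 3, applied to the observables $(|x|,V,\xi)$, now gives (b) and the last assertion of the theorem.

Conversely, assume (b) and translate $o_i$ to the origin. Lemma 3, applied to $Z$, gives an operator $T$ that intertwines $H^0$, $|x|$, $V$ and $\xi$, with $T\gamma_1=\gamma_2$ and $T^*\gamma_2=\gamma_1$. By Lemma 1 it intertwines $H=H^0-|x|^2/4+V$. By Lemma 2, $T\psi_1=\psi_2$ and $T^*\psi_2=\psi_1$. Lemma 3 gives (a). ∎

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B, with $o_1,o_2$ as origins and with the analytic model on $M_1$.

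### 1. Shared polynomials

Let $\mathcal B$ be the algebra of shared functions that are polynomial on both components. It contains $|x|^2$. It also contains the homogeneous Taylor terms of $V$ at the origin, because $V(\lambda x)$ is shared for all real $\lambda$.

For $f,g\in\mathcal B$, Lemma 5 shows that $f(x+t\nabla g(x))\in\mathcal B$ for all $t$. Its coefficients in $t$, including $\nabla f\cdot\nabla g$, then belong to $\mathcal B$. Replacing $g$ by $g-|x|^2/2$ gives $f\circ\nabla g\in\mathcal B$.

Define
$$N_x=\{\nabla g(x):g\in\mathcal B\},\qquad r=\max_{x\in M}\dim N_x.$$
Call $x$ *regular* if $\dim N_x=r$. Gram determinants of gradients belong to $\mathcal B$, so the regular points are open and dense in both components.

If $p\sim\tilde p$, the rule $\nabla g(p)\mapsto\nabla g(\tilde p)$ preserves inner products. By Lemma 5, it defines a linear isometry
$$I:N_p\to N_{\tilde p}\qquad\text{with}\qquad z\sim Iz\quad\text{for all }z\in N_p. \tag{C1}$$

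Suppose that $r=d$. Choose a regular $p\in M_1$ and an equivalent $\tilde p\in M_2$. Then $I$ is an orthogonal map of $M_1$ onto $M_2$. Since $V\in\mathcal C$, it carries $V_1$ to $V_2$, and therefore $U_1$ to $U_2$. By Lemma 4(iv), it carries $\xi_1$ to $\xi_2$ a.e. It remains to prove that $r=d$.

### 2. The Laplacian along level sets

Fix a regular point $p$, and choose $h_1,\dots,h_r\in\mathcal B$ with independent gradients at $p$. Let $\Sigma$ be a small connected piece of the level set of $h=(h_1,\dots,h_r)$ through $p$. Its normal spaces are the $N_x$, and every element of $\mathcal B$ is constant on it.

For $z\in N_p$, choose $g\in\mathcal B$ with $\nabla g(p)=z$, and let $S_z$ be the restriction of $\nabla^2g(p)$ to $N_p^\perp$. This does not depend on the choice of $g$: if $\nabla g(p)=0$, then $|\nabla g|^2$ vanishes on $\Sigma$. The map $z\mapsto S_z$ is linear, and $S_p$ is the identity on $N_p^\perp$.

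Let $P$ be the orthogonal projection onto $N_p^\perp$. Define the following polynomials in $z\in N_p$:
$$J_p(z)=\det(PS_z),\qquad j_p(z)=\det(S_z^TS_z),$$
$$G(z)=\det\big(\nabla h_k(z)\cdot\nabla h_l(z)\big),\qquad C_p(z)=\det\big(\nabla h_k(p)\cdot\nabla h_l(z)\big).$$

**Lemma 8.** *We have*
$$J_p(z)^2\,G(p)\,G(z)=j_p(z)\,C_p(z)^2, \tag{C2}$$
*and $j_p(z)\ne0$ whenever $G(z)\ne0$. Moreover, $\Delta g$ is constant on $\Sigma$ for every $g\in\mathcal B$.*

*Proof.* Let $z=\nabla g(p)$ with $G(z)\ne0$. Since $h\circ\nabla g$ is constant on $\Sigma$, the map $S_z$ takes values in $N_z^\perp$.

The orthogonal projections $N_z^\perp\to N_p^\perp$ and $N_z\to N_p$ have determinants of equal modulus, because these are complementary minors of an orthogonal matrix. The square of the second determinant is $C_p(z)^2/(G(p)G(z))$. This proves Eq. (C2) on a dense set of $z$, hence everywhere.

Next we show that $p\in N_z$ whenever $z\in N_p$ and $G(z)\ne0$. For $z$ near $p$, take $g=|x|^2/2+\sum_kc_kh_k$ with small $c_k$. The matrix $\nabla^2g(p)$ is invertible. It sends $\nabla h_l(z)$ to $\nabla(h_l\circ\nabla g)(p)$, so it maps $N_z$ onto $N_p$. It also sends $p$ to $\nabla(x\cdot\nabla g-g)(p)\in N_p$. Thus $p\in N_z$. Linear dependence of $p,\nabla h_1(z),\dots,\nabla h_r(z)$ is a polynomial condition on $z$, so it persists throughout $N_p$.

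Now let $g\in\mathcal B$ satisfy $G(\nabla g(p))\neq0$. Applying the last paragraph at each $x\in\Sigma$ gives
$$x=\sum_kc_k\nabla h_k(\nabla g(x)).$$
The coefficients are determined by the Gram matrix of the vectors $\nabla h_k(\nabla g(x))$ and by the products
$$x\cdot\nabla h_l(\nabla g(x))=\partial_t\,h_l(\nabla g(x)+tx)\big|_{t=0}.$$
All these functions belong to $\mathcal B$, so the $c_k$ are constant on $\Sigma$. Hence $\nabla g|_\Sigma$ has a smooth left inverse. Its differential $S_z$ is injective, so $j_p(z)\ne0$.

Finally, for any $g\in\mathcal B$, split $\Delta g(x)$ into the traces of $\nabla^2g(x)$ over $N_x$ and over $N_x^\perp$. The first trace is determined by the functions $\nabla h_k\cdot\nabla h_l$ and
$$\nabla^2g(\nabla h_k,\nabla h_l)=\partial_t\partial_\tau\,g(x+t\nabla h_k+\tau\nabla h_l)\big|_{t=\tau=0}.$$
They belong to $\mathcal B$, so this trace is constant on $\Sigma$.

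For the second trace, let $\kappa\neq0$ be an eigenvalue of the compression of $\nabla^2g(x)$ to $N_x^\perp$. Then $t=-1/\kappa$ is a root of $J_x(x+t\nabla g(x))$. By what we have proved, it is a root of
$$t\mapsto(GC_x)(x+t\nabla g(x)).$$
This polynomial is nonzero at $t=0$. Its coefficients belong to $\mathcal B$, so it is the same for all $x\in\Sigma$. The eigenvalues thus lie in a fixed finite set, and by continuity they are constant on $\Sigma$. ∎

### 3. The potential along level sets

**Lemma 9.** *At every regular point $x\in M_1$ we have $\nabla U(x)\in N_x$. Consequently, $r$ is at least the number of distinct nonzero eigenvalues of $\nabla^2U$ at any critical point in $M_1$.*

*Proof.* We work on $M_1$. Let $\mathcal D$ be the algebra of smooth functions whose gradient lies in $N_x$ at every regular $x$. Near a regular point, these are functions of $h$. By the chain rule and Lemma 8, $\mathcal D$ is closed under $\Delta$ and under inner products of gradients.

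Let $\mathcal P$ be the set of polynomials in $\mathcal D$. It contains $\mathcal B$. It is closed under $x\cdot\nabla$, so it contains the homogeneous parts of its elements.

Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal P\gamma$, where $\gamma=\gamma_1$. We have
$$H^0(f\gamma)=(-\Delta f+x\cdot\nabla f+\tfrac d2f)\gamma.$$
The elements of $\mathcal P$ of bounded degree therefore give finite-dimensional invariant subspaces, and $\Pi$ commutes with $H^0$.

Write $\rho=|x|$. For each $k$, the functions $\rho^{k+2j}e^{-\rho^2/4}$, $j\ge0$, span a dense subspace of $L^2(\rho^{d-1}d\rho)$, by completeness of the Laguerre functions. It follows that
$$\operatorname{ran}\Pi=L^2(\rho^{d-1}d\rho)\otimes\overline{\mathcal P|_{S^{d-1}}}.$$
Thus $\Pi$ commutes with multiplication by $f\mathbf 1_{\{|x|\le R\}}$ for all $f\in\mathcal P$ and $R>0$.

If all elements of $\mathcal B$ agree at $x$ and $x'$, then $V(\lambda x)$ and $V(\lambda x')$ have the same Taylor series in $\lambda$. Analyticity gives $V(x)=V(x')$. By the Stone–Weierstrass theorem, $V$ is a uniform limit of elements of $\mathcal B$ on each ball. Lemma 1, applied to $\Pi$ in place of $T$, shows that $\Pi$ commutes with $H=H^0-|x|^2/4+V$.

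The kernel of $H$ is spanned by $\psi$, and $\langle\psi,\gamma\rangle>0$. Hence $\Pi\psi=\psi$. Near a regular point, $\psi$ is then an $L^2$ limit of functions of $h$, so it is itself a function of $h$. This proves $U\in\mathcal D$.

Now define $u_1=U$ and $u_{k+1}=\nabla U\cdot\nabla u_k$. These functions belong to $\mathcal D$. At a critical point $q$ with Hessian $B$,
$$\nabla u_k(q+\varepsilon v)=2^{k-1}\varepsilon B^kv+O(\varepsilon^2).$$
If $B$ has $\nu$ distinct nonzero eigenvalues, we can choose $v$ so that $Bv,\dots,B^\nu v$ are independent. Then $\nabla u_1,\dots,\nabla u_\nu$ are independent on a nonempty open set. That set contains a regular point, so $r\ge\nu$. ∎

Under the hypothesis of Theorem 2, Lemma 9 gives $r=d$. ∎

## Appendix D: Proof of Theorem 3

Let the invariant model be on $M_1$. The subspace $\mathcal K_1=\operatorname{ran}T^*$ of Lemma 3 consists of $SO(3)$-invariant functions. For bounded shared $f$, we have $f\psi_1=T^*(f\psi_2)$. So every element of $\mathcal C$ is invariant on $M_1$, and each orbit in $M_1$ lies in one leaf.

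It follows that $o_1=0$ and $r\le d-3$. Lemma 9 gives $r=d-3$.

### 1. The Laplacian preserves $\mathcal B$

Let $p\in M_1$ be a regular point that has rank three as a matrix, and let $\tilde p\in M_2$ be equivalent to it. Then
$$N_p^\perp=\{\Omega p:\Omega^T=-\Omega\},\qquad N_p=\{z:zp^T\text{ is symmetric}\}.$$
Gradients of invariant functions are equivariant, so $S_z(\Omega p)=\Omega z$. Representing skew matrices by cross products, we find that $J_p(z)$ is a nonzero constant multiple of
$$\det\big(\operatorname{tr}(zp^T)\,\mathbb 1-zp^T\big).$$

As $z$ ranges over $N_p$, the matrix inside this determinant ranges over all symmetric $3\times3$ matrices. The determinant of a symmetric matrix is an irreducible polynomial, so $J_p$ is an irreducible cubic.

Choose $z\in N_p$ with $zp^T=\operatorname{diag}(1,1,-1)$. Then $J_p(z)=0$, whereas $j_p(z)\ne0$ because $z$ has rank three. So $J_p$ does not divide $j_p$.

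By Eq. (C1), $G(Iz)=G(z)$. Also $C_{\tilde p}(Iz)=C_p(z)$, since the entries of this determinant are directional derivatives of $h_l|_{N_p}$. Comparing Eq. (C2) at $p$ and $\tilde p$ gives
$$J_p(z)^2\,j_{\tilde p}(Iz)=J_{\tilde p}(Iz)^2\,j_p(z).$$
Hence $J_p$ divides $J_{\tilde p}\circ I$. Since $d_1=d_2$, both are homogeneous cubics, and both equal one at $p$. They are therefore equal.

For $g\in\mathcal B$, the trace of $\nabla^2g(p)$ over $N_p^\perp$ is the derivative of $J_p$ at $p$ in the direction $\nabla g(p)$. It thus agrees with the corresponding trace at $\tilde p$. The traces over $N_p$ and $N_{\tilde p}$ agree by Eq. (C1). So $\Delta g(p)=\Delta g(\tilde p)$.

By density and Lemma 4(iii), this equality extends to all equivalent pairs in $M_1\times M_2$. Lemma 4(ii) then gives $\Delta g\in\mathcal B$.

### 2. Recovery of the particle coordinates

Fix $p,\tilde p$ as above. Associate with each germ $\varphi(h)$ at $p$ the germ $\varphi(h)$ at $\tilde p$. The map $h$ is a local coordinate system on $N_p$ near $p$. By Eq. (C1), the correspondence therefore carries the germ of each $f\in\mathcal B$ at $p$ to its germ at $\tilde p$. It preserves products, and by the chain rule it preserves $\Delta$.

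Consequently it preserves the contractions $\Gamma_k(u,v)=\nabla^ku\cdot\nabla^kv$, since $\Gamma_0(u,v)=uv$ and
$$2\Gamma_{k+1}(u,v)=\Delta\Gamma_k(u,v)-\Gamma_k(\Delta u,v)-\Gamma_k(u,\Delta v).$$

For a symmetric $n\times n$ matrix $B$, the invariant quadratic form $q_B(x)=\operatorname{tr}(xBx^T)$ is a function of $h$ near $p$. Its counterpart $\tilde q_B$ satisfies
$$\Gamma_3(\tilde q_B,\tilde q_B)=0,\qquad \Gamma_1(|x|^2,\tilde q_B)=4\tilde q_B.$$
So $\tilde q_B$ is a quadratic form on $M_2$, with a symmetric $3n\times3n$ matrix $\tilde B$. The linear map $B\mapsto\tilde B$ preserves the identity. Because $\Gamma_1$ is preserved, it also preserves the product $BB'+B'B$.

Let $E_{kl}$ denote the matrix units. The images $P_k$ of $E_{kk}$ are mutually orthogonal projections that sum to the identity. For $k\geq2$, the image $F_k$ of $E_{1k}+E_{k1}$ satisfies
$$F_k^2=P_1+P_k,\qquad F_kP_1+P_1F_k=F_k.$$
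It therefore exchanges the ranges of $P_1$ and $P_k$ isometrically and vanishes on the other ranges. In particular, each range has dimension three.

Choose an orthonormal basis of the range of $P_1$ and transport it by the $F_k$. The matrices considered generate all symmetric matrices under the product above. We thus obtain a linear isometric identification of $M_2$ with $M_1$ under which $\tilde q_B=q_B$ for every $B$.

The points $p$ and $\tilde p$ now have the same Gram matrix. After composing the identification with an element of $O(3)$, we may assume $\tilde p=p$. Near $p$, each $f\in\mathcal B$ is a function of the $q_B$, and it is the same function on both components. Its two restrictions are therefore the same polynomial.

### 3. Conclusion

We claim that the whole orbit of $\tilde p$ in $M_2$ is equivalent to $p$. The orbit points equivalent to $p$ form a nonempty closed set. To see that it is open, take an orbit point $\tilde x$ close to one of them. Lemma 4(iii) gives $x\in M_1$ close to $p$ with $x\sim\tilde x$. Then $h(x)=h(p)$. Near $p$ this level set coincides with the orbit of $p$, so $x\sim p$. Since $SO(3)$ is connected, the claim follows.

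The two copies of $Rp$ are thus equivalent for every $R\in SO(3)$, and the isometry (C1) between their normal spaces is the identity. These normal spaces cover $\mathbb R^{3\times n}$. Indeed, if $Rp$ is an orbit point nearest to a given $z$, then both $z-Rp$ and $Rp$ lie in $N_{Rp}$.

Hence every point of $M_1$ is equivalent to its copy in $M_2$. As in Appendix C, the models are congruent. ∎
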